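# Split monotone variational inclusion with errors: a short convergence proof below the endpoint step size and a counterexample at the endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of Tianchai's strong convergence theorem for an inertial forward–backward algorithm with errors. A correction is unavoidable. The published statement lets the step sizes $\lambda_n$ converge to the endpoint $2\psi_1$ of their range, and there it fails even on the real line. For every other limit we prove the theorem in full, with fewer hypotheses. At the endpoint we show that, under the published hypotheses, the conclusion holds if and only if $x_{n+1}-x_n\to0$. The proof considers the iterations at which the distance to the solution fails to shrink by a prescribed factor. At these iterations, one inequality gives boundedness, vanishing residuals and convergence. No lemma on real sequences is used.

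**MSC:** 47H05; 47H09; 47J25

**Keywords:** Split monotone variational inclusion; Forward–backward method; Viscosity approximation; Inertial method; Strong convergence

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$, and put $L=\|A\|^2$. For $i=1,2$, suppose that $f_i:H_i\to H_i$ is $\psi_i$-inverse strongly monotone and that $B_i:H_i\to2^{H_i}$ is maximal monotone. The split monotone variational inclusion problem asks for a point of

$$
\Omega=\{x\in H_1:\ 0\in f_1(x)+B_1(x)\ \text{ and }\ 0\in f_2(Ax)+B_2(Ax)\}.
$$

Moudafi [1] posed this problem and gave a weakly convergent forward–backward method for it. Tianchai [2] added inertia, errors and a viscosity step with a contraction $f$. With $J^B_\lambda=(I+\lambda B)^{-1}$ and $x_0,x_1\in H_1$, the resulting algorithm is

$$
\begin{cases}
z_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=z_n+\gamma_nA^*\big(J^{B_2}_{\eta_n}((I-\eta_nf_2)Az_n+\xi_n)-Az_n\big),\\
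x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)J^{B_1}_{\lambda_n}\big((I-\lambda_nf_1)y_n+\varepsilon_n\big).
\end{cases}\tag{1.1}
$$

Theorem 3.1 of [2] asserts that $x_n$ converges strongly to the point $x^*=P_\Omega f(x^*)$. It assumes conditions (H1)–(H3) of Sect. 3. It also assumes that the errors are summable, that $\lambda_n\to\lambda\in(0,2\psi_1]$ and $\eta_n\to\eta\in(0,2\psi_2]$, and that a condition (A) on fixed-point sets holds.

**As printed, that theorem is false when $\lambda=2\psi_1$** (Example 4.1). We prove it whenever $\lambda<2\psi_1$, with $\eta=2\psi_2$ still allowed. When $\lambda=2\psi_1$, the same proof gives the conclusion if $x_{n+1}-x_n\to0$. Every convergent sequence has this property, so the proof covers every instance in which the published conclusion is true.

The established proofs of such results first bound the whole sequence. They then combine Xu's recursion lemma [3] with Maingé's analysis of the indices at which the distance to the solution increases [4]. This combination is packaged in lemmas of Saejung and Yotkaew [5] and of He and Yang [6], and the latter is used in [2]. The closest general theorems that we know are those of Aoyama and Kohsaka [7] and Aoyama and Toyoda [8], for sequences of mappings of strongly (quasi)nonexpansive type. In [8], the residual argument is run twice, once for each scalar lemma, and a further comparison handles the viscosity term. A recent proof for Halpern's iteration in Euclidean space [9] also goes through a separate scalar lemma.

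We keep Maingé's idea of comparing each iterate with the last exceptional one, but change which indices count as exceptional. With $s_n=\|x_n-x^*\|^2$ and a suitable $c>0$, we use the test

$$
s_{n+1}>(1-c\alpha_n)s_n\qquad\text{in place of}\qquad s_{n+1}>s_n .
$$

If only finitely many indices pass this test, then $s_n\to0$ at once. At the indices that pass it, the recursion reduces to a single inequality, (3.5), which supplies its own bound on the iterates. The preliminary boundedness proof and the scalar lemmas therefore disappear, and weak compactness is used once. Both facts needed about forward–backward mappings come from one application of monotonicity, which replaces the demiclosedness principle and the NST conditions used in [2].

Section 2 proves those two facts, and Sect. 3 proves the theorem. Section 4 contains the counterexample and two applications, none of which is needed for the main proof.

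## 2 Preliminaries

Strong and weak convergence in a real Hilbert space $H$ are written $\to$ and $\rightharpoonup$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $0\le k<1$. A mapping $g$ is *$\psi$-inverse strongly monotone*, where $\psi>0$, if

$$
\langle g(x)-g(y),x-y\rangle\ge\psi\|g(x)-g(y)\|^2\qquad\text{for all }x,y\in H.
$$

Besides Banach's contraction principle and the existence of weakly convergent subsequences of bounded sequences, the main proof uses only these textbook facts [10]:

- The resolvent $J^B_\lambda$ of a maximal monotone operator, for $\lambda>0$, is single-valued, defined everywhere and nonexpansive.
- The fixed-point set of a nonexpansive mapping of $H$ is closed and convex.
- The projection $P_C$ onto a nonempty closed convex set is nonexpansive, and $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $q\in C$.

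The next lemma is known in substance; for the constant in (i), see [11]. We prove both parts together.

**Lemma 2.1** *Let $g:H\to H$ be $\psi$-inverse strongly monotone and let $B$ be maximal monotone on $H$. For $\lambda>0$ put $T_\lambda=J^B_\lambda(I-\lambda g)$. Then $\operatorname{Fix}(T_\lambda)=(g+B)^{-1}(0)$, and the following hold.*

(i) *For all $x,y\in H$,*

$$
\|T_\lambda x-T_\lambda y\|^2\le\|x-y\|^2-\Big(1-\frac{\lambda}{2\psi}\Big)\|(x-T_\lambda x)-(y-T_\lambda y)\|^2 .
$$

*In particular, $T_\lambda$ is nonexpansive when $\lambda\le2\psi$.*

(ii) *If $\inf_n\lambda_n>0$, $u_n\rightharpoonup u$ and $u_n-T_{\lambda_n}u_n\to0$, then $0\in g(u)+B(u)$.*

*Proof* By the definition of the resolvent, $r=x-T_\lambda x$ is equivalent to $r/\lambda-g(x)\in B(x-r)$. The case $r=0$ identifies the fixed points. Put also $s=y-T_\mu y$, where $\mu>0$, and $h=g(x)-g(y)$. Monotonicity of $B$ gives

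$$
\begin{aligned}
\Big\langle\frac r\lambda-\frac s\mu,\ (x-y)-(r-s)\Big\rangle
&\ge\langle h,(x-y)-(r-s)\rangle\\
&\ge\psi\|h\|^2-\|h\|\|r-s\|\ \ge\ -\frac{\|r-s\|^2}{4\psi}.
\end{aligned}\tag{2.1}
$$

For (i), take $\mu=\lambda$ and multiply by $2\lambda$. The left side becomes $\|x-y\|^2-\|T_\lambda x-T_\lambda y\|^2-\|r-s\|^2$.

For (ii), take $x=u_n$, $\lambda=\lambda_n$, $y=u$ and $\mu=\psi$. In the limit, (2.1) reads $-\|s\|^2/\psi\ge-\|s\|^2/(4\psi)$. Hence $s=0$, that is, $u=T_\psi u$. □

## 3 Main result

We assume that $\{\alpha_n\}\subset(0,1)$, $\{\theta_n\}\subset[0,1)$, $\{\varepsilon_n\}\subset H_1$ and $\{\xi_n\}\subset H_2$, and that there are constants $a,b>0$ with $bL<1$ such that:

(H1) $a\le\gamma_n\le b$, $\ a\le\lambda_n\le2\psi_1$ and $a\le\eta_n\le2\psi_2$ for all $n$;

(H2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(H3) $\|\varepsilon_n\|+\|\xi_n\|+\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

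**Theorem 3.1** *Let $A,f_1,f_2,B_1,B_2$ be as in Sect. 1, with $\Omega\ne\emptyset$, and let $f:H_1\to H_1$ be a $k$-contraction. Let $\{x_n\}$ be generated by (1.1) under (H1)–(H3). Suppose that at least one of the following holds:*

(a) *$(2\psi_1-\lambda_n)/\alpha_n\to\infty$, which is automatic if $\limsup_n\lambda_n<2\psi_1$;*

(b) *$x_{n+1}-x_n\to0$.*

*Then $\{x_n\}$ converges strongly to the unique point $x^*\in\Omega$ with $x^*=P_\Omega f(x^*)$. Conversely, this conclusion implies* (b).

*Proof* The converse is immediate. By Lemma 2.1, $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $x^*$.

*Step 1: the estimate for one iteration.* Put

$$
U_n=J^{B_1}_{\lambda_n}(I-\lambda_nf_1),\qquad V_n=J^{B_2}_{\eta_n}(I-\eta_nf_2),\qquad S_n=I-\gamma_nA^*(I-V_n)A .
$$

By Lemma 2.1, $U_n$ and $V_n$ are nonexpansive, and $U_nx^*=S_nx^*=x^*$. For $x,y\in H_1$, let $R=(I-V_n)Ax-(I-V_n)Ay$. Then $\|A(x-y)-R\|\le\|A(x-y)\|$, that is, $\|R\|^2\le2\langle x-y,A^*R\rangle$. Therefore

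$$
\|S_nx-S_ny\|^2=\|x-y-\gamma_nA^*R\|^2\le\|x-y\|^2-\gamma_n(1-\gamma_nL)\|R\|^2, \tag{3.1}
$$

and $S_n$ is nonexpansive too. Write

$$
s_n=\|x_n-x^*\|^2,\qquad r_n=(I-V_n)Ax_n,\qquad u_n=S_nx_n,\qquad w_n=U_nu_n .
$$

By (3.1) and Lemma 2.1(i),

$$
\|u_n-x^*\|^2\le s_n\qquad\text{and}\qquad\|w_n-x^*\|^2\le s_n-D_n, \tag{3.2}
$$

where

$$
D_n=a(1-bL)\|r_n\|^2+\Big(1-\frac{\lambda_n}{2\psi_1}\Big)\|u_n-w_n\|^2\ge0 .
$$

Define $e_n$ by

$$
x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)w_n+e_n . \tag{3.3}
$$

Since $f$, $U_n$, $S_n$ and the resolvents are nonexpansive, comparison with (1.1) gives

$$
\|e_n\|\le\|\varepsilon_n\|+\|y_n-u_n\|\le\|\varepsilon_n\|+b\|A\|\|\xi_n\|+\|z_n-x_n\|=o(\alpha_n).
$$

Thus $v_n:=f(x^*)-x^*+e_n/\alpha_n$ converges strongly to $f(x^*)-x^*$, and

$$
x_{n+1}-x^*=\big[\alpha_n(f(u_n)-f(x^*))+(1-\alpha_n)(w_n-x^*)\big]+\alpha_nv_n .
$$

Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, and bound the bracket using convexity of $\|\cdot\|^2$ and (3.2). With $c=(1-k^2)/2\in(0,\tfrac12]$, we obtain

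$$
s_{n+1}\le(1-2c\alpha_n)s_n-(1-\alpha_n)D_n+2\alpha_n\langle v_n,x_{n+1}-x^*\rangle . \tag{3.4}
$$

*Step 2: the exceptional indices.* Let

$$
K=\{n:\ s_{n+1}>(1-c\alpha_n)s_n\}.
$$

If $K$ is finite, then $s_n\to0$ because $\sum_n\alpha_n=\infty$. Suppose that $K$ is infinite. If $m$ is the largest element of $K$ not exceeding $n$, then $s_{n+1}\le s_{m+1}$, and $m\to\infty$ as $n\to\infty$. So it suffices to prove that $s_{n+1}\to0$ along $K$.

For $n\in K$ we have $(1-2c\alpha_n)s_n\le(1-c\alpha_n)^2s_n\le(1-c\alpha_n)s_{n+1}$. Substituting in (3.4) and dividing by $\alpha_n$ gives

$$
c\,\|x_{n+1}-x^*\|^2+\frac{1-\alpha_n}{\alpha_n}\,D_n\le2\langle v_n,x_{n+1}-x^*\rangle\qquad(n\in K). \tag{3.5}
$$

*Step 3: passage to the limit.* All bounds and limits in this step are taken along $K$. By (3.5), $c\|x_{n+1}-x^*\|\le2\|v_n\|$. Hence $x_{n+1}$ is bounded, and (3.5) then gives $D_n=O(\alpha_n)$. Since $s_n\le2s_{n+1}$, (3.2) shows that $u_n$, $w_n$ and $f(u_n)$ are bounded. From the definition of $D_n$ and from (3.3),

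$$
r_n\to0,\qquad x_n-u_n=\gamma_nA^*r_n\to0,\qquad x_{n+1}-w_n\to0 .
$$

Moreover, $u_n-w_n\to0$. Under (a) this follows from $D_n=O(\alpha_n)$, and under (b) it follows from the last two limits.

Choose a subsequence of $K$ along which $s_{n+1}$ tends to $\ell:=\limsup_{n\in K}s_{n+1}$ and $x_{n+1}$ converges weakly to some $q$. Along it, $u_n\rightharpoonup q$ and $Ax_n\rightharpoonup Aq$, while $u_n-U_nu_n\to0$ and $Ax_n-V_nAx_n\to0$. Lemma 2.1(ii), applied in $H_1$ and in $H_2$, gives $q\in\Omega$. Finally, (3.5) and $x^*=P_\Omega f(x^*)$ yield

$$
c\,\ell\le2\langle f(x^*)-x^*,q-x^*\rangle\le0 .
$$

Hence $\ell=0$. □

*Remark 3.2* The hypotheses of [2, Theorem 3.1] include (H1)–(H3), and they imply (a) whenever $\lambda<2\psi_1$. We did not use summability of the errors or convergence of $\{\lambda_n\}$ and $\{\eta_n\}$. Condition (A) of [2] requires the common fixed-point sets of $\{U_n\}$ and $\{V_n\}$ to be nonempty and to equal those of the limiting mappings. It is automatic when $\Omega\neq\emptyset$, since $\operatorname{Fix}(T_\lambda)$ does not depend on $\lambda$.

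*Remark 3.3* For Halpern-type iterations of a single mapping, it is known that asymptotic regularity implies convergence; see [12, Theorem 5.5] for a recent version. Alternative (b) is a statement of the same kind. Relaxed control conditions for such iterations, with which (a) may be compared, are studied in [13].

## 4 Examples and applications

### 4.1 Failure at the endpoint

When $\lambda_n=2\psi_1$, the mapping $U_n$ can be a reflection, and (H2) does not suppress the resulting oscillation. We claim no novelty for this obstruction. Suzuki [14] discusses necessary conditions for the convergence of Halpern's iteration, and Wang [15] gives an endpoint counterexample for a related scheme.

*Example 4.1* For $n\ge1$ put

$$
\omega_n=\frac{(-1)^n}{2}+\frac1{4n},\qquad\beta_n=\frac{\omega_n+\omega_{n+1}}{1+\omega_n}.
$$

The numerator of $\beta_n$ lies in $(\frac1{4n},\frac1{2n})$ and the denominator in $(\frac12,2)$. Hence

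$$
\frac1{8n}<\beta_n<\frac1n\qquad\text{and}\qquad\omega_{n+1}=\beta_n-(1-\beta_n)\omega_n .
$$

Take $H_1=H_2=\mathbb R$, $A=f_1=I$, $f_2=B_1=B_2=0$ and $\psi_1=\psi_2=1$, so that $\Omega=\{0\}$. Let $\gamma_n=\frac12$, $\eta_n=1$ and $\theta_n=\varepsilon_n=\xi_n=0$. Fix $M\ge1$ and set

$$
f\equiv M,\qquad\alpha_n=\frac{\beta_n}M,\qquad\lambda_n=1+\frac{1-\beta_n}{1-\alpha_n}\in(1,2].
$$

Then $\lambda_n\to2=2\psi_1$, and every hypothesis of [2, Theorem 3.1] holds. Algorithm (1.1) becomes

$$
x_{n+1}=\alpha_nM+(1-\alpha_n)(1-\lambda_n)x_n=\beta_n-(1-\beta_n)x_n .
$$

Starting from $x_0=x_1=\omega_1$, we get $x_n=\omega_n$ for all $n\ge1$. This sequence has the two cluster points $\pm\frac12$, neither of which lies in $\Omega$.

For $M=1$ we have $\lambda_n\equiv2\psi_1$. In general $(2\psi_1-\lambda_n)/\alpha_n\ge M-1$, so the limit $\infty$ in (a) cannot be replaced by any fixed finite lower bound.

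*Remark 4.2* The proof in [2] passes from $x_{n+1}-U_nx_n\to0$ to $x_n-U_nx_n\to0$ along a subsequence, citing NST-condition (II) in its Lemma 2.6. That condition is an additional hypothesis, which a family of nonexpansive mappings need not satisfy. In Example 4.1 with $M=1$ we have $U_n=-I$, so $x_{n+1}-U_nx_n\to0$ while $|x_n-U_nx_n|\to1$.

### 4.2 Convergence at the endpoint for parameters of bounded variation

Condition (b) can be secured from the parameters alone, by the classical bounded-variation argument of Wittmann [16]; see also [3].

**Corollary 4.3** *In Theorem 3.1, the alternatives* (a) *and* (b) *may be replaced by $\sum_n\Delta_n<\infty$, where*

$$
\Delta_n=|\alpha_{n+1}-\alpha_n|+|\gamma_{n+1}-\gamma_n|+|\lambda_{n+1}-\lambda_n|+|\eta_{n+1}-\eta_n| .
$$

*Proof* We verify (b), using only Step 1 above. Put $\rho_n=(1-k)\alpha_n$. The mapping $\Phi_n=\alpha_nfS_n+(1-\alpha_n)U_nS_n$ is $(1-\rho_n)$-Lipschitz, and $x_{n+1}=\Phi_nx_n+e_n$. Therefore

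$$
\|x_{n+1}-x^*\|\le(1-\rho_n)\|x_n-x^*\|+\rho_n\frac{\|v_n\|}{1-k}.
$$

By induction $x_n$ is bounded, and hence so are $r_n$, $u_n$, $w_n$ and $f(u_n)$.

In the notation of Lemma 2.1, the inclusion $r/\lambda-g(x)\in B(T_\lambda x)$ gives $T_\lambda x=J^B_\mu\big(x-\mu g(x)-(1-\mu/\lambda)r\big)$. Consequently,

$$
\|T_\mu x-T_\lambda x\|\le|1-\mu/\lambda|\,\|x-T_\lambda x\| .
$$

It follows that $U_{n+1}u_n-w_n=O(\Delta_n)$ and

$$
S_{n+1}x_n-u_n=(\gamma_n-\gamma_{n+1})A^*r_n+\gamma_{n+1}A^*(V_{n+1}Ax_n-V_nAx_n)=O(\Delta_n).
$$

Hence $\Phi_{n+1}x_n-\Phi_nx_n=O(\Delta_n)$. Also $e_{n+1}-e_n=o(\rho_{n+1})+O(\Delta_n)$, because $\alpha_n\le\alpha_{n+1}+\Delta_n$.

Put $t_n=\|x_{n+1}-x_n\|$. There is thus a constant $C$ such that, for each $\delta>0$ and all sufficiently large $n$,

$$
t_{n+1}-\delta\le(1-\rho_{n+1})(t_n-\delta)+C\Delta_n .
$$

Iterating from a large index $N$ and using $\sum_n\rho_n=\infty$, we get $\limsup_nt_n\le\delta+C\sum_{n\ge N}\Delta_n$. Now let $N\to\infty$ and then $\delta\to0$. □

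The extra condition holds, for example, when $\lambda_n\equiv2\psi_1$, $\eta_n\equiv2\psi_2$, and $\{\alpha_n\}$ and $\{\gamma_n\}$ are monotone.

### 4.3 Split convex minimization problem

For $i=1,2$, let $F_i:H_i\to\mathbb R$ be convex and differentiable with a $(1/\psi_i)$-Lipschitz gradient. Let $G_i:H_i\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. Then $\nabla F_i$ is $\psi_i$-inverse strongly monotone by the Baillon–Haddad theorem, $\partial G_i$ is maximal monotone, and the zeros of $\nabla F_i+\partial G_i$ are the minimizers of $F_i+G_i$ [10].

Theorem 3.1 and Corollary 4.3 therefore apply, under their stated hypotheses, with $f_i=\nabla F_i$, $B_i=\partial G_i$ and

$$
\Omega=\{x\in\operatorname{Argmin}(F_1+G_1):\ Ax\in\operatorname{Argmin}(F_2+G_2)\}.
$$

This gives the corrected form of [2, Theorem 4.1]. The correction is needed there too, since Example 4.1 is the case $F_1(x)=x^2/2$ and $F_2=G_1=G_2=0$.

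## 5 Conclusion

For algorithm (1.1), with $\Omega\neq\emptyset$ and under (H1)–(H3), we have shown the following.

1. Strong convergence to $x^*$ holds if $(2\psi_1-\lambda_n)/\alpha_n\to\infty$. This includes all of [2, Theorem 3.1] with $\lambda<2\psi_1$.
2. In general, strong convergence to $x^*$ is equivalent to $x_{n+1}-x_n\to0$. This holds when $\alpha_n,\gamma_n,\lambda_n,\eta_n$ have bounded variation, but it can fail under the hypotheses of [2] when $\lambda=2\psi_1$.
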